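# The Computational Price of Few Mistakes in Online Learning of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Daniely, Mehalel and Mossel proved dimension-free mistake bounds for sign networks with margin $\gamma$, in the multi-index model and under a margin assumption on all neurons. Their learner searches exhaustively, and they asked whether an efficient one exists. We determine how far the running time can be reduced.

1. *One hidden layer, or a constant number of indices.* For every $K\le 1/\gamma$ we give a learner with $\exp(\tilde O(K))$ mistakes and time $\exp(\tilde O(1/(K\gamma^2)))$. We prove that this curve is optimal for statistical query algorithms. If local pseudorandom generators are nearly exponentially secure, then every learner with polynomially many mistakes needs time $\exp(\gamma^{-2+o(1)})$.
2. *$L\ge2$ hidden layers.* Under the same assumption, polynomially many mistakes require time $\exp((L/\gamma^4)^{1-o(1)})$, and this is tight. For statistical query algorithms the bound is unconditional, and in deep networks it persists at exponentially small tolerance.

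## 1 Introduction

We consider the online game of Daniely, Mehalel and Mossel [DMM25]. In each round a learner receives a point of the unit ball $B(\mathbb R^d)$, predicts a label in $\{\pm1\}$, and is told the label given by an unknown sign network. They bound the number of mistakes independently of $d$ for two classes of targets.

- $\mathcal I(k,\gamma)$, the *multi-index model*. The network's function depends on only $k$ orthonormal directions, and its first hidden layer has margin $\gamma$ on all instances.
- $\mathcal N(L,\gamma)$, the *extended margin assumption*. There are $L$ hidden layers, and every neuron has margin $\gamma$ on all instances.

For fixed $k$ and $L$ their mistake bounds are polynomial in $1/\gamma$. Their meta-learner, however, maintains a number of experts exponential in the mistake bound. They end by asking whether good mistake bounds can be obtained efficiently.

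For shallow targets, a kernel perceptron is much faster than the meta-learner but makes exponentially many mistakes. The question therefore involves two resources, and we study how one is exchanged for the other.

### 1.1 Main results

Throughout, *time* means time per round, $k$ is a constant, and $\tilde O,\tilde\Omega$ hide powers of $\log(1/\gamma)$. The table omits factors $\mathrm{poly}(d)$. Its lower bounds rest on Assumption 3.2.

| Targets | Time in [DMM25] | Optimal time with $\mathrm{poly}(1/\gamma)$ mistakes |
|---|---|---|
| $\mathcal I(k,\gamma)$ | $\exp(\tilde O(\gamma^{-k-2}))$ | $\exp(\gamma^{-2\pm o(1)})$ |
| $\mathcal N(1,\gamma)$ | $\exp(\tilde O(\gamma^{-6}))$ | $\exp(\gamma^{-2\pm o(1)})$ |
| $\mathcal N(L,\gamma)$, $2\le L\le\mathrm{poly}(1/\gamma)$ | $\exp(\tilde O(\gamma^{-4L-2}))$ for fixed $L$ | $\exp((L/\gamma^4)^{1\pm o(1)})$ |

#### 1.1.1 Trading mistakes for time

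**Theorem 1.1.** *For each of $\mathcal N(1,\gamma)$ and $\mathcal I(k,\gamma)$, and every integer $1\le K\le1/\gamma$, there is a deterministic learner with*
$$\text{mistakes}\le \exp\!\Big(O\big(K\log^2\tfrac1\gamma\big)\Big),\qquad \text{time}\le\mathrm{poly}(d)\exp\!\Big(O\Big(\frac{\log^2(1/\gamma)}{K\gamma^2}\Big)\Big).$$
*There is also one with $\mathrm{poly}(1/\gamma)$ mistakes and time $\mathrm{poly}(d)\exp(O(\gamma^{-2}\log\frac1\gamma))$.*

Thus $\log(\text{mistakes})\cdot\log(\text{time})\approx1/\gamma^2$ is achievable. In the statistical query (SQ) model, inverse tolerance plays the role of the number of examples. There this curve is optimal up to logarithmic factors in the exponents.

**Theorem 1.2.** *Let $2\le K\le1/(6\gamma)$ be an integer. In some dimension $d\le\gamma^{-2}$, every SQ learner for $\mathcal N(1,\gamma)$ or $\mathcal I(1,\gamma)$ with tolerance $2^{-K}$ makes $\exp(\Omega(1/(K\gamma^2)))$ queries.*

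*Conversely, for $d\le\mathrm{poly}(1/\gamma)$, both $\mathcal N(1,\gamma)$ and $\mathcal I(k,\gamma)$ can be learned with tolerance $\exp(-\tilde O(K))$ and $\exp(\tilde O(1/(K\gamma^2)))$ queries.*

#### 1.1.2 The price of a polynomial mistake bound

The next lower bound applies to arbitrary learners, including randomized and improper ones.

**Theorem 1.3.** *Suppose Assumption 3.2 holds. Fix $C>1$, $\varepsilon\in(0,1)$ and a learning algorithm, and let $\gamma$ be small enough. The following hold already in dimension $d\le\gamma^{-2}$.*

1. *If the learner makes at most $\gamma^{-C}$ mistakes on $\mathcal N(1,\gamma)$, or on $\mathcal I(1,\gamma)$, then its time is at least $\exp(\gamma^{-2+\varepsilon})$.*
2. *If it makes at most $\gamma^{-C}$ mistakes on $\mathcal N(L,\gamma)$, where $2\le L\le\gamma^{-C}$, then its time is at least $\exp((L/\gamma^4)^{1-\varepsilon})$.*

*Without any assumption, the same bounds hold for the number of queries of an SQ learner with tolerance $\gamma^C$.*

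Item 1 is matched by Theorem 1.1, and item 2 by Proposition 6.3. So the exponent jumps from $2$ to $4$ at the second hidden layer, and stays there at every larger constant depth.

#### 1.1.3 Depth removes the tradeoff

**Theorem 1.4.** *Fix $C$, let $\gamma$ be small enough, and let $L\le\gamma^{-C}$. For every integer*
$$2\le K\le\min\{L/4,\ \gamma^{-2}/\log^4(1/\gamma)\},$$
*every SQ learner for $\mathcal N(L,\gamma)$ with tolerance $2^{-K}$ makes $\exp(\tilde\Omega(L/\gamma^4))$ queries.*

Unlike the bound of Theorem 1.2, this one does not decrease as $K$ grows.

### 1.2 Related work

#### 1.2.1 Algorithms for learning with a margin

The two ends of our curve correspond to familiar methods. Polynomial kernels give time and sample size $\exp(\tilde O(1/\gamma))$ [SSS11]; see also [KS08]. The case $K=1/\gamma$ of Theorem 1.1 is that method.

Searching over short combinations of examples, or after a random projection, uses few examples and time exponential in $\mathrm{poly}(1/\gamma)$ [BS00, AV06]. In [ZLWJ15] such a search is combined with boosting to learn networks. To our knowledge, the interpolation between the two ends is new.

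Tradeoffs between time and mistakes, or time and examples, are known for decision lists [STT12], halfspaces over sparse vectors [DLS13] and noisy margin halfspaces [DDKWZ23].

#### 1.2.2 Hardness of learning

Superpolynomial hardness for shallow networks goes back to [KS09]. Daniely and Vardi [DV21] derived it from local pseudorandom generators, and we follow their method of encoding hyperedges as instances. Our task is to fit the longest possible seed into a network with a prescribed margin at every neuron.

A lower bound with exponent $2$ is known for *proper agnostic* learning of a margin halfspace [DKM19]. Ours concern improper learning in the realizable case. Our SQ lemma is the hypercontractivity argument of Feldman, Perkins and Vempala [FPV15], with the dependence on the locality made explicit.

## 2 Technical Overview

### 2.1 Technical overview: The tradeoff

The meta-learner of [DMM25] guesses a neuron through a *manual*, which lists the rounds at which a perceptron would update. We instead guess the neuron's linear form to precision $\tau=K\gamma$. This takes only $1/\tau^2$ updates.

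Given the guess, the form lies in an interval of length $O(K\gamma)$. There its sign is approximated by a polynomial of degree $\tilde O(K)$, which can be learned with $T=\exp(\tilde O(K))$ mistakes. The number of manuals is about $T^{1/\tau^2}=\exp(\tilde O(1/(K\gamma^2)))$. The output neuron thresholds a linear combination of the hidden ones, so we never need to guess several hidden neurons together.

### 2.2 Technical overview: The lower bounds

We hide a seed of $n$ bits in the weights. An instance names $K$ positions, and its label is a predicate of those bits. One weight vector does this with margin $1/\sqrt{nK}$, which gives $n=1/(K\gamma^2)$.

A whole layer holds much more. With $q\approx\gamma^{-2}$, we write each entry of an arbitrary $q\times q$ sign table as an approximate inner product of two sign vectors of length $\tilde O(q)$. One layer computes the terms of this inner product. Applying a predicate to several entries takes a further hidden layer, which explains the jump at $L=2$. Each additional layer holds another table.

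## 3 Definitions and technical background

### 3.1 Neural networks

We use the normalization of [DMM25]. A neuron computes $\mathrm{sign}(\langle w,z\rangle+b)$ with $\|w\|=1$. In the first hidden layer, $z$ is the instance. Elsewhere, $z$ is the vector of $\pm1$ outputs of the previous layer, divided by the square root of its width. There is one output neuron, and $\Phi$ denotes the network's function.

The *margin* of a neuron is the infimum of $|\langle w,z\rangle+b|$ over the set $S$ of instances. We assume that $1/\gamma\ge2$ is an integer. We may also assume $|b|\le2$, since a bias of $\pm2$ already gives a constant neuron with margin at least $1$.

In $\mathcal I(k,\gamma)$, the value $\Phi(x)$ depends only on $Ux$ throughout $B(\mathbb R^d)$, where $U$ is a $k\times d$ matrix with orthonormal rows.

A *form of norm $R$* on a layer is a function $\langle c,z\rangle+b$ of its unnormalized outputs $z\in\{\pm1\}^W$, with $\|c\|\le R$.

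**Lemma 3.1.**

1. *Suppose a form of norm $R\ge1$, on a layer of width at most $W$, has absolute value at least $\Delta\in(0,1]$ on $S$. Then its sign is a neuron with margin at least $\Delta/(R\sqrt W)$.*
2. *Every $f:\{-R,-R+2,\dots,R\}\to\{\pm1\}$ can be written as $f(s)=b+\sum_{j=1}^Rc_j\,\mathrm{sign}(s+R+1-2j)$ with $|c_j|\le1$. The arguments of these signs are odd integers.*

*Proof.* For the first item, divide the form by $\|c\|$ times the square root of the width. If $c=0$, use a constant neuron. For the second, take $c_j=(f(2j-R)-f(2j-2-R))/2$. ∎

### 3.2 Online and statistical query learning

Learners know the parameters of the class. For randomized learners, mistake bounds are in expectation. Instances are rational vectors of $\mathrm{poly}(d/\gamma)$ bits. In our constructions we ignore the rounding of normalizing constants, which costs at most a factor $2$ in the margin.

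An *SQ learner with tolerance $\zeta$* faces a distribution on $S$. It submits functions $\phi(x,y)\in[-1,1]$ and receives $\mathbb E\,\phi(x,\Phi(x))$ up to an adversarial error $\zeta$. With probability $2/3$ it must output a hypothesis of error at most $1/4$.

### 3.3 Local pseudorandom generators

Fix $P:\{\pm1\}^K\to\{\pm1\}$ and a uniform seed $\sigma\in\{\pm1\}^n$. A *sample* of Goldreich's generator [Gol00] is a uniform tuple $(a_1,\dots,a_K)$ of distinct indices, with the label $P(\sigma_{a_1},\dots,\sigma_{a_K})$.

**Assumption 3.2.** *For all $s>1$ and $\varepsilon>0$ there are $K$ and $P$ such that the following holds for all large $n$. No circuit of size $2^{n^{1-\varepsilon}}$ distinguishes $n^s$ samples from $n^s$ samples with independent uniform labels with advantage above $1/3$.*

This is the assumption of [DV21], strengthened from polynomial to nearly exponential security. For related conjectures and supporting lower bounds, see [AL16, AR16, FPV15, KMOW17].

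### 3.4 Standard facts

- **(F1)** For $\delta,\varepsilon\in(0,1/2)$ there is a polynomial of degree $O(\log(1/\varepsilon)/\delta)$, bounded by $1$ on $[-1,1]$, that is within $\varepsilon$ of $\mathrm{sign}(z)$ for $\delta\le|z|\le1$ [GSLW19].
- **(F2)** (Jackson.) A $\Lambda$-Lipschitz function on $[-1,1]^k$ is within $1/2$ of a polynomial of degree $O_k(\Lambda+1)$.
- **(F3)** (Bernstein.) A polynomial of degree $D$ bounded by $1$ on $[-1,1]^k$ is bounded by $(1+\sqrt2)^{kD}$ on the unit polydisc. Hence the absolute values of its coefficients sum to at most $5^{kD}$.
- **(F4)** (Bonami; see [OD14].) If $Z$ is a polynomial of degree $K$ in independent uniform signs and $p\ge2$, then $\|Z\|_p\le(p-1)^{K/2}\|Z\|_2$.
- **(F5)** (Johnson–Lindenstrauss; see [AV06].) Let $G$ have $m=O(\log(1/\beta)/\tau^2)$ rows and independent $N(0,1/m)$ entries. For fixed $w,x\in B(\mathbb R^d)$, with probability $1-\beta$ we have $\|Gw\|,\|Gx\|\le2$ and $|\langle Gw,Gx\rangle-\langle w,x\rangle|\le\tau/2$.

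## 4 A learner that trades mistakes for time

We treat both classes together, setting $k=1$ for $\mathcal N(1,\gamma)$. There are two choices of parameters:
$$\tau=K\gamma,\quad D=O\big(K\log\tfrac1\gamma\big);\qquad\text{or}\qquad\tau=\gamma/8,\quad D=O(1).\tag{1}$$
The second gives the polynomial mistake bound. Let $\Gamma=\tau\mathbb Z\cap[-2,2]$, so that $|\Gamma|\le5/\tau$.

### 4.1 Coarse manuals

Manuals originate in [BPS09]. The version below is the usual perceptron construction of covers for linear functions; compare [Zha02].

A *manual* is a vector $p\in\mathbb Z^T$ with $\|p\|_1\le1/\tau^2$. There are at most $(2T+1)^{1/\tau^2}$ of them. Given $x_1,\dots,x_t$, the *guess* of $p$ at time $t$ is the point of $\Gamma$ nearest to $\langle\tau\sum_{s\le t}p_sx_s,\,x_t\rangle$.

**Lemma 4.1.** *For every unit vector $w$ and all $x_1,\dots,x_T$ in the unit ball, some manual guesses every $\langle w,x_t\rangle$ to within $2\tau$.*

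*Proof.* Start with $v=0$. At time $t$, as long as $|\langle w-v,x_t\rangle|>\tau$, add $\tau\,\mathrm{sign}(\langle w-v,x_t\rangle)\,x_t$ to $v$. Each step lowers $\|w-v\|^2$ by at least $\tau^2$, so there are at most $1/\tau^2$ steps in total. Let $p_t$ be the signed number of steps at time $t$. Rounding to $\Gamma$ adds an error of at most $\tau$. ∎

### 4.2 Local polynomials

For a tuple of guesses $c\in\Gamma^k$ define
$$\psi(c,x)=e_c\otimes(1,x,x^{\otimes2},\dots,x^{\otimes D})/\sqrt{D+1}.$$
Then $\|\psi(c,x)\|\le1$, and inner products between such vectors are easy to compute. A linear function of $\psi$ applies a separate polynomial to $x$ for each $c$.

**Lemma 4.2.** *There is $\kappa=\gamma^{O(D+1)}$ with the following property. For every target there are finitely many $k\times d$ matrices $U_j$ with unit rows, and vectors $u_j$ with $\sum_j\|u_j\|\le1$, such that*
$$\Phi(x)\sum_j\langle u_j,\psi(c_j,x)\rangle\ge\kappa$$
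*whenever $x\in S$ and $\|c_j-U_jx\|_\infty\le2\tau$ for all $j$.*

*Proof.* A product of $i\le D$ linear forms with unit coefficient vectors is the inner product of $x^{\otimes i}$ with a unit vector. Suppose we choose, for each $c$, a polynomial of degree $D$ in $U_jx$ whose absolute coefficients sum to $\gamma^{-O(D+1)}$. These polynomials are then represented by a single vector of norm at most $B=\gamma^{-O(D+1)}$.

Each polynomial chosen below is a polynomial bounded by $3/2$ on $[-1,1]^k$, composed with an affine map whose coefficients are $O(1/\gamma)$. By (F3), it satisfies the coefficient bound.

*One hidden layer.* For the hidden neuron $(w_j,b_j)$, let $U_j=w_j^\top$. There are two cases for a guess $c$.

- If $|c+b_j|>2\tau$, use the constant $\mathrm{sign}(c+b_j)$. For a guess within $2\tau$, this is the neuron's value.
- Otherwise, a guess within $2\tau$ implies $\gamma\le|\langle w_j,x\rangle+b_j|\le4\tau$. This is impossible when $\tau=\gamma/8$. When $\tau=K\gamma$, use $Q((\langle w_j,x\rangle+b_j)/(4\tau))$, with $Q$ from (F1) for $\delta=1/(4K)$ and $\varepsilon=\gamma/2$.

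Every hidden neuron is now approximated to within $\gamma/2$. By Cauchy–Schwarz, the output neuron combines the $\pm1$ hidden values with coefficients of total absolute value at most $1$. Represent its bias as one more constant term, with an arbitrary $U_j$. We obtain margin $\gamma/2$ with total norm at most $3B$. Divide by $3B$.

*Multi-index.* We first show that $x,x'\in S$ with $\|U(x-x')\|<\gamma/2$ have the same label. Put
$$y=(1-\gamma/2)x,\qquad y'=(1-\gamma/2)x',\qquad y''=y+U^\top U(y'-y).$$
All three lie in the unit ball, and $\|y''-x\|,\|y'-x'\|<\gamma$. The first-layer margin gives $\Phi(y'')=\Phi(x)$ and $\Phi(y')=\Phi(x')$. Since $Uy''=Uy'$, these labels agree.

Hence $\Phi(x)=g(Ux)$ on $S$ for some $(4/\gamma)$-Lipschitz $g:\mathbb R^k\to[-1,1]$. By (F2), on each cube $c+[-2\tau,2\tau]^k$ the function $g$ is within $1/2$ of a polynomial of degree $O(\tau/\gamma+1)$. One term, with $U_1=U$, therefore gives margin $1/2$ with norm at most $B$. Divide by $B$. ∎

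### 4.3 Aggregation

We use a perceptron for the mixed $\ell_1/\ell_2$ norm, in the spirit of [GLS01, KST12]. It keeps $N$ vectors $\theta_p$, initially zero. With $\eta=\kappa/4$, put
$$\rho_p=\sqrt{1+\eta^2\|\theta_p\|^2},\qquad\Psi=\sum_pe^{\rho_p},\qquad\omega_p=e^{\rho_p}/\rho_p .$$
Note that
$$\sum_p\omega_p\|\theta_p\|\le\Psi/\eta.\tag{2}$$

**Lemma 4.3.** *Let $\sum_p\|u_p\|\le1$. Suppose that each of $T$ updates $\theta_p\leftarrow\theta_p+g_p$ satisfies*
$$\max_p\|g_p\|\le1,\qquad\sum_p\omega_p\langle\theta_p,g_p\rangle\le\Psi/2,\qquad\sum_p\langle u_p,g_p\rangle\ge\kappa.$$
*Then $T\le8(1+\ln N)/\kappa^2$.*

*Proof.* Let $a$ be the change of $\rho_p$ in one update. Then $|a|\le\eta$, and concavity of the square root gives $a\le\eta^2\langle\theta_p,g_p\rangle/\rho_p+\eta^2/2$. Since $e^a\le1+a+a^2$, the new potential is at most
$$\big(1+\tfrac32\eta^2\big)\Psi+\eta^2\sum_p\omega_p\langle\theta_p,g_p\rangle\le(1+2\eta^2)\Psi.$$
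Initially $\Psi=eN$. At the end, therefore,
$$\eta\kappa T\le\eta\sum_p\langle u_p,\theta_p\rangle\le\eta\max_p\|\theta_p\|\le\ln\Psi\le1+\ln N+2\eta^2T.$$
Substitute $\eta=\kappa/4$. ∎

*Proof of Theorem 1.1.* Let $p$ range over the $N\le(2T+1)^{k/\tau^2}$ tuples of $k$ manuals. Choose $T=\gamma^{-O(D+1)}$ so that $T>8(1+\ln N)/\kappa^2$.

Suppose the learner has erred on $x_1,\dots,x_{t-1}$ and now receives $x$. It proceeds as follows.

1. Treating $x$ as $x_t$, compute the guesses $c_p\in\Gamma^k$ of every $p$.
2. Predict the sign of $\sum_p\omega_p\langle\theta_p,\psi(c_p,x)\rangle$, with each $\omega_p$ computed to relative error $\eta/2$.
3. If the label $y$ differs from the prediction, set $x_t=x$ and update with $g_p=y\,\psi(c_p,x)$. Otherwise change nothing.

Assume it makes $T$ mistakes. The first condition of Lemma 4.3 is clear. The second holds by (2), because each update follows a wrong prediction.

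For the third, apply Lemma 4.1 to $x_1,\dots,x_T$ and each row of each $U_j$. This gives tuples $p_j$ whose guesses are always within $2\tau$. By Lemma 4.2, the vectors $u_p=\sum_{j:p_j=p}u_j$ satisfy the condition. Lemma 4.3 now contradicts the choice of $T$.

Each $\theta_p$ is a sum of fewer than $T$ feature vectors, so a round takes time $N\cdot\mathrm{poly}(d,T)$. Substituting (1), and using $K\le1/(K\gamma^2)$, gives the stated bounds. ∎

### 4.4 The statistical query version

*Proof of the upper bound in Theorem 1.2.* Take $\tau=K\gamma$, and draw $G$ from (F5) with $\beta=\kappa/(640k)$. Replace manuals by the points $v$ of a $(\tau/4)$-net of the ball of radius $2$ in $\mathbb R^m$. The guess of $v$ on $x$ is $\langle v,Gx\rangle$ rounded to $\Gamma$. The number of $k$-tuples is
$$N=O(1/\tau)^{km}=\exp(\tilde O(1/(K\gamma^2))).$$

Let $p_j$ consist of the net points nearest to the images under $G$ of the rows of $U_j$. Let $E_j$ be the event that one of its guesses is off by more than $2\tau$. For each $x$, this has probability at most $\kappa/640$ over $G$. By Markov's inequality, with probability $0.9$ over $G$,
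$$\mathbb E_x\sum_j\|u_j\|\mathbf 1[E_j]\le\kappa/64.$$
A bad guess changes the $j$-th term of Lemma 4.2 by at most $2\|u_j\|$. Conditioned on any event of probability at least $1/8$, the expected margin is therefore at least $3\kappa/4$.

Run the aggregation with $\kappa/2$ in place of $\kappa$, so that $\eta=\kappa/8$. Let $h$ be the current prediction rule, with exact weights. One query certifies either that $h$ has error at most $1/4$, in which case we stop, or that its error is at least $1/8$.

In the latter case, estimate every vector $\mathbb E[y\,\psi(c_p,x)\mid h(x)\ne y]$ to within $\eta/2$ in norm. Project the estimates to the unit ball and use them as the $g_p$. The second condition of Lemma 4.3 follows from (2). The third holds because $3\kappa/4-\eta/2\ge\kappa/2$.

So there are at most $32(1+\ln N)/\kappa^2$ updates. The features have $\exp(\tilde O(K))$ coordinates, and we estimate them one at a time with tolerance $\exp(-\tilde O(K))$. ∎

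## 5 Lower bounds for one hidden layer and the multi-index model

We say that a class *hosts* a predicate $P$ on a set of tuples $a\in[n]^K$ if there is an efficiently computable map $a\mapsto x(a)$ with the following property. For every seed $\sigma\in\{\pm1\}^n$, some target in the class labels each $x(a)$ by $P(\sigma_{a_1},\dots,\sigma_{a_K})$, with the required margins. The map must not depend on $\sigma$.

### 5.1 From hosting to hardness

**Lemma 5.1.** *Suppose a class hosts $P$ on all tuples of distinct indices, and has a learner with mistake bound $M\ge1$ and time $\mathsf T$. Then a circuit of size $\mathrm{poly}(n,M,\mathsf T)$ distinguishes $16M$ samples of the generator from randomly labeled ones, with advantage above $1/2$.*

*Proof.* Feed the samples to the learner. Accept if no round exceeds time $\mathsf T$ and there are at most $4M$ mistakes. On the generator, Markov's inequality gives acceptance probability at least $3/4$. On random labels it is at most $\Pr[\mathrm{Bin}(16M,1/2)\le4M]\le e^{-2}$. Fix the learner's coins to preserve the advantage. ∎

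**Lemma 5.2.** *Suppose a class hosts parity on the tuples that take one index from each of $K$ disjoint blocks of size $r$. Let $\zeta<1/2$, and suppose $p=r\zeta^{2/K}/4\ge2$. Then every SQ learner with tolerance $\zeta$ makes at least $\frac23\,2^{Kp}-1$ queries.*

*Proof.* Take $a$ and $\sigma$ uniform. For $g$ with values in $[-1,1]$, the correlation
$$Z_g(\sigma)=\mathbb E_a\Big[g(a)\prod_i\sigma_{a_i}\Big]$$
has degree $K$ and $\|Z_g\|_2\le r^{-K/2}$. By (F4),
$$\Pr[|Z_g|\ge\zeta]\le\big((p/r)^{K/2}/\zeta\big)^p=2^{-Kp}.$$

Write each query as $\phi_0(x)+y\phi_1(x)$, and answer $\mathbb E\phi_0$ whenever this is legal. Fix the learner's coins. These answers determine $Q$ queries and a hypothesis, independently of $\sigma$.

With probability at least $1-(Q+1)2^{-Kp}$, all $Q+1$ correlations are below $\zeta$. Then every answer is legal, and the hypothesis has error at least $(1-\zeta)/2>1/4$. Hence $(Q+1)2^{-Kp}\ge2/3$. ∎

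### 5.2 A seed in one weight vector

**Lemma 5.3.** *Let $P(z)$ be a function of $\sum_i\lambda_iz_i$, where the $\lambda_i$ are positive integers. If $1/\gamma\ge\max\{\|\lambda\|_2\sqrt n,\ \|\lambda\|_1\}$, then both $\mathcal N(1,\gamma)$ and $\mathcal I(1,\gamma)$ host $P$ on all tuples of distinct indices, in dimension $n$.*

*Proof.* Put $x(a)=\sum_i\lambda_ie_{a_i}/\|\lambda\|_2$ and $w=\sigma/\sqrt n$. Then
$$\langle w,x(a)\rangle=\frac{s}{\|\lambda\|_2\sqrt n},\qquad s=\sum_i\lambda_i\sigma_{a_i}.$$
Use the $R=\|\lambda\|_1$ thresholds of Lemma 3.1(2) as the hidden layer. They all have weight vector $w$ and margin at least $1/(\|\lambda\|_2\sqrt n)$. The label is a form of norm $\sqrt R$ on them, so the output margin is at least $1/R$. ∎

*Proof of the lower bound in Theorem 1.2.* Take $\lambda=(1,\dots,1)$, $r=\lfloor(K\gamma)^{-2}\rfloor\ge36$ and $n=Kr$. Lemma 5.3 applies to parity. In Lemma 5.2 with $\zeta=2^{-K}$, we have $p=r/16\ge2$ and $Kp=\Omega(1/(K\gamma^2))$. ∎

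*Proof of Theorem 1.3(1).* Take $K$ and $P$ from Assumption 3.2 for $s=C$ and $\varepsilon/4$. Every predicate is a function of $\sum_i2^{i-1}z_i$, so Lemma 5.3 applies with $n=\lfloor(2^K\gamma)^{-2}\rfloor$.

For small $\gamma$ we have $16\lceil\gamma^{-C}\rceil\le n^s$. Lemma 5.1 then gives $\log\mathsf T=\Omega(n^{1-\varepsilon/4})$, which exceeds $\gamma^{-2+\varepsilon}$. The SQ statement is Theorem 1.2 with $K=\lceil C\log_2(1/\gamma)\rceil$. ∎

**Remark 5.4.** Lemmas 5.1 and 5.3 also apply when $K$ grows. Let $K\le1/\gamma$ and $n=\lfloor1/(K\gamma^2)\rfloor$. Any online learner with $2^{o(K)}$ mistakes and time $2^{o(n)}$ would break the generator for every symmetric predicate of locality $K$, from $2^{o(K)}$ samples and in time $2^{o(n)}$.

## 6 Two or more hidden layers

### 6.1 A table in one layer

The next lemma combines a randomized Hadamard transform [AC09] with randomized rounding.

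**Lemma 6.1.** *Let $q=2^t\ge2$ and $0<\delta\le1/4$. There are $m=O(qt^2/\delta^2)$ and $\Lambda\ge\sqrt m$ such that every table $\Sigma\in\{\pm1\}^{q\times q}$ admits vectors $u(a),v(b)\in\{\pm1\}^m$ with*
$$\big|\langle u(a),v(b)\rangle/\Lambda-\Sigma_{ab}\big|\le\delta\qquad\text{for all }a,b.$$

*Proof.* Let $H$ be a $q\times q$ Hadamard matrix, and let $A=\sqrt{2q\ln(4q^2)}$. By Hoeffding's inequality and a union bound, there are signs $\xi_b$ for which all the numbers $R_{aj}=\sum_b\Sigma_{ab}\xi_bH_{bj}$ lie in $[-A,A]$.

Let $m$ be the least multiple of $q$ above $4q\ln^2(4q^2)/\delta^2$, and put $\Lambda=m/A$. Read column indices modulo $q$. Set $v_j(b)=\xi_bH_{bj}$, and let the $u_j(a)$ be independent signs with means $R_{aj}/A$.

Orthogonality of the rows of $H$ gives $\mathbb E\langle u(a),v(b)\rangle=\Lambda\Sigma_{ab}$. By Hoeffding's inequality again, with positive probability all $q^2$ deviations are at most $\sqrt{2m\ln(4q^2)}\le\delta\Lambda$. The last inequality also gives $\Lambda\ge\sqrt m$. ∎

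### 6.2 A table in every layer

Spreading stored data over layers is familiar from work on memorization [Ver20]. Here we must also keep a margin at every neuron and read several entries for each instance.

Consider $J$ tables $\Sigma^{(1)},\dots,\Sigma^{(J)}$ of size $q\times q$, and $K$ addresses $(\ell_i,a_i,b_i)$. The table index $\ell_i$ ranges over a set $I_i\subseteq[J]$, and each $\ell$ lies in at most $\nu$ of these sets. Write $y_i=\Sigma^{(\ell_i)}_{a_ib_i}$.

**Lemma 6.2.** *There is an efficient encoding of the addresses as an instance, independent of the tables, with the following property. For all tables there are $J$ hidden layers such that:*

1. *The input dimension and all widths are at most $W=O(K\log(Jq)+\nu qt^2/\delta^2)$.*
2. *All margins are $\Omega\big(1/(\sqrt W\log(Jq))\big)$.*
3. *For each $i$, some form $A_i$ of norm $2$ on layer $J$ satisfies $|A_i-y_i|\le\delta$.*

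*Proof.* The instance is a normalized sign vector, which we call layer $0$. Let $u^{(\ell)},v^{(\ell)}$ be the vectors of Lemma 6.1 for $\Sigma^{(\ell)}$. Layer $\ell$ contains four kinds of units. In layer $0$, the first two kinds are supplied by the encoding.

*Addresses.* These are the binary digits of all addresses, copied from the previous layer.

*Decoders.* Take every $i$ with $\ell+1\in I_i$ and every nonempty set of digits of $a_i$. Include the at most $t$ thresholds of Lemma 3.1(2) for the sum of these digits. Do the same for $b_i$.

Each parity of digits of $a_i$ is then a form of norm $\sqrt t$, and different parities use disjoint units. By Parseval's identity, every $\pm1$-valued function of $a_i$ is a form of norm $\sqrt t$. The same holds for $b_i$.

*Products* (for $\ell\ge1$). Take every $i$ with $\ell\in I_i$, every $j\in[m]$ and all $s,s'\in\{\pm1\}$. Include a unit $\pi_{ijss'}$ that equals $1$ exactly when
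$$u^{(\ell)}_j(a_i)=s,\qquad v^{(\ell)}_j(b_i)=s',\qquad\ell_i=\ell.$$
This is a conjunction of $h=2+\lceil\log_2J\rceil$ forms on layer $\ell-1$ with values $\pm1$. It is the sign of their sum minus $h-1$. That form has norm $O(\log(Jq))$ and absolute value at least $1$.

*Registers* (for $\ell\ge2$). For every $i$ include the two units $r_i^\pm=\mathrm{sign}(A_i^{(\ell-1)}\pm\frac12)$. Here $A_i^{(\ell)}$ denotes the following form on layer $\ell$, with absent terms omitted:
$$A_i^{(\ell)}=\frac{r_i^++r_i^-}2+\frac1{2\Lambda}\sum_{j,s,s'}ss'\,\pi_{ijss'}.$$
Its squared norm is at most $\frac12+m/\Lambda^2\le\frac32$.

We claim that $A_i^{(\ell)}$ is within $\delta$ of $y_i\mathbf 1[\ell_i\le\ell]$. Since $\sum_{s,s'}ss'=0$, its second term equals
$$\mathbf 1[\ell_i=\ell]\,\langle u^{(\ell)}(a_i),v^{(\ell)}(b_i)\rangle/\Lambda.$$
By induction, its first term equals $y_i\mathbf 1[\ell_i<\ell]$ exactly, and the forms defining the registers have absolute value at least $1/4$. Lemma 6.1 now gives the claim. Item 3 follows with $A_i=A_i^{(J)}$.

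A layer has $O(K\log(Jq))$ address and register units, at most $2\nu qt$ decoders, and at most $4\nu m$ products. This gives item 1. Every neuron is the sign of a form of norm $O(\log(Jq))$ and absolute value at least $1/4$, so Lemma 3.1(1) gives item 2. ∎

*Proof of Theorem 1.3(2).* Let $P$ be any predicate of constant locality $K$. Apply Lemma 6.2 with $J=L-1$, all $I_i=[J]$, and $\delta=1/(4K)$.

In layer $L$, place for each $z\in\{\pm1\}^K$ the neuron
$$h_z=\mathrm{sign}\Big(\sum_iz_iA_i-K+1\Big).$$
Its form has norm $2K$ and absolute value at least $3/4$, and $h_z=1$ exactly when $z=(y_1,\dots,y_K)$. Hence
$$P(y_1,\dots,y_K)=\sum_zP(z)\,\frac{1+h_z}2,$$
which gives an output neuron with margin at least $2^{-K}$.

Since $L\le\gamma^{-C}$, all margins are at least $\gamma$, and $W\le\gamma^{-2}$, for some $q=\Omega(\gamma^{-2}/\log^4(1/\gamma))$. Thus $\mathcal N(L,\gamma)$ hosts $P$ on all tuples, with seed length
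$$n=(L-1)q^2=\tilde\Omega(L/\gamma^4).$$

Take $P$ from Assumption 3.2 for $s=C$ and $\varepsilon/2$. Lemma 5.1 gives $\log\mathsf T=\Omega(n^{1-\varepsilon/2})$, which exceeds $(L/\gamma^4)^{1-\varepsilon}$.

For the SQ statement, take parity with $K=\lceil2C/\varepsilon\rceil$ and blocks of size $\lfloor n/K\rfloor$. With $\zeta=\gamma^C$, Lemma 5.2 has $Kp=\Omega(n\gamma^\varepsilon)$, which again suffices. ∎

*Proof of Theorem 1.4.* Let $J=K\lfloor L/(2K)\rfloor\in[L/4,L/2]$, and partition $[J]$ into equal sets $I_1,\dots,I_K$. Apply Lemma 6.2 with $\nu=1$ and $\delta=1/4$. Layer $J+1$ consists of the $K$ neurons $\mathrm{sign}(A_i)=y_i$.

For forms $f,f'$ with values $\pm1$,
$$ff'=1+\mathrm{sign}(f+f'-1)-\mathrm{sign}(f+f'+1).$$
Multiplying in pairs, $\lceil\log_2K\rceil$ further layers make $\prod_iy_i$ a form of norm $\sqrt2$. These layers have width at most $K$ and margin $\Omega(1/\sqrt K)$. We have used at most $L$ hidden layers. Any remaining layers pass the sign of this form on to the output.

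By the bound on $K$, all margins are at least $\gamma$ for some $q=\Omega(\gamma^{-2}/\log^4(1/\gamma))$. So $\mathcal N(L,\gamma)$ hosts parity on $K$ blocks of size $r=Jq^2/K$. Lemma 5.2 with $\zeta=2^{-K}$ has $Kp=Jq^2/16=\tilde\Omega(L/\gamma^4)$. ∎

### 6.3 A matching search

To see that the exponent in Theorem 1.3(2) cannot be raised, we subsample each layer, as in the margin analysis of voting classifiers [SFBL98], and then search exhaustively.

**Proposition 6.3.** *$\mathcal N(L,\gamma)$ has a deterministic learner with $M=O(L\gamma^{-4}\log^2(L/\gamma))$ mistakes and time $\mathrm{poly}(d)\,2^{O(M)}$.*

*Proof.* Fix $T$ instances. We first find a network that agrees with the target on them and has hidden widths $m=O(\gamma^{-2}\log(LT/\gamma))$ and margin $\gamma/4$. Draw $m$ neurons independently and uniformly from each hidden layer.

A neuron beyond the first layer thresholds $\mathbb E_j[\alpha_jz_j]+b$. Here $j$ is uniform in the previous layer, $z_j=\pm1$, and $\mathbb E_j\alpha_j^2=1$. Set to zero all $\alpha_j$ with $|\alpha_j|>4/\gamma$. This changes the expectation by at most $\gamma/4$.

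Now replace the expectation by the average over the sampled neurons. By Bernstein's inequality, each of the following fails with probability $2e^{-\Omega(m\gamma^2)}$:

- On a given instance, the replacement adds an error of at most $\gamma/4$.
- The sample average of $\alpha_j^2$ is at most $4$.

A union bound over the at most $Lm+1$ retained neurons and the $T$ instances shows that all these events can hold together. The new weight vectors have norm at most $2$, and all signs are preserved with absolute value at least $\gamma/2$. Normalizing gives the required network.

An expert specifies, for each of its $Lm+1$ neurons, a manual with $\tau=\gamma/16$ and a bias in $\Gamma$. It evaluates the layers in order, taking the sign of the guess plus the bias. By Lemma 4.1, some expert has error at most $3\tau<\gamma/4$ at every neuron, and so is correct on all $T$ instances. The logarithm of the number of experts is $O(Lm\gamma^{-2}\log(T/\gamma))$.

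Run the halving algorithm, advancing the experts and discarding wrong ones only after mistakes. If it made $T$ mistakes, the preceding argument applied to those instances would give $T=O(Lm\gamma^{-2}\log(T/\gamma))$. This fails for some $T=O(L\gamma^{-4}\log^2(L/\gamma))$. ∎

## 7 Open questions and future work

**The middle of the curve.** For unrestricted learners, we derive optimality from Assumption 3.2 only when the mistake bound is polynomial. Elsewhere we have the SQ bound and the reduction of Remark 5.4. Does the whole curve follow from an assumption about constant locality?

**The tradeoff at constant depth.** What is the optimal time for $\mathcal N(2,\gamma)$ when $\exp(K)$ mistakes are allowed, with $K$ a power of $1/\gamma$?

## References

- [AC09] N. Ailon, B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*, 2009.
- [AL16] B. Applebaum, S. Lovett. Algebraic attacks against random local functions and their countermeasures. *STOC*, 2016.
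- [AR16] B. Applebaum, P. Raykov. Fast pseudorandom functions based on expander graphs. *TCC*, 2016.
- [AV06] R. Arriaga, S. Vempala. An algorithmic theory of learning: robust concepts and random projection. *Machine Learning*, 2006.
- [BPS09] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- [BS00] S. Ben-David, H. U. Simon. Efficient learning of linear perceptrons. *NIPS*, 2000.
- [DDKWZ23] I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang, N. Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. arXiv:2306.16352.
- [DKM19] I. Diakonikolas, D. Kane, P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. *NeurIPS*, 2019.
- [DLS13] A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NIPS*, 2013.
- [DMM25] A. Daniely, I. Mehalel, E. Mossel. Online learning of neural networks. *NeurIPS*, 2025. arXiv:2505.09167.
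- [DV21] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021. arXiv:2101.08303.
- [FPV15] V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. *STOC*, 2015. arXiv:1311.4821.
- [GLS01] A. Grove, N. Littlestone, D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 2001.
- [Gol00] O. Goldreich. Candidate one-way functions based on expander graphs. *ECCC*, 2000.
- [GSLW19] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019.
- [KMOW17] P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.
- [KS08] A. Klivans, R. Servedio. Learning intersections of halfspaces with a margin. *JCSS*, 2008.
- [KS09] A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *JCSS*, 2009.
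- [KST12] S. Kakade, S. Shalev-Shwartz, A. Tewari. Regularization techniques for learning with matrices. *JMLR*, 2012.
- [OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [SFBL98] R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin. *Ann. Statist.*, 1998.
- [SSS11] S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.
- [STT12] R. Servedio, L.-Y. Tan, J. Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. *COLT*, 2012.
- [Ver20] R. Vershynin. Memory capacity of neural networks with threshold and ReLU activations. arXiv:2001.06938.
- [Zha02] T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.
- [ZLWJ15] Y. Zhang, J. Lee, M. Wainwright, M. Jordan. Learning halfspaces and neural networks with random initialization. arXiv:1511.07948.
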